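# How Many Environments Does Falsification Take? Sharp Rates for Twin Tests of Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-door, front-door and instrumental variable assumptions can be falsified by comparing two observations from the same environment. We ask how many environments this takes when the covariate, mediator or instrument has $d$ levels and the violation has size $\varepsilon$. For the back-door criterion with an exogenous covariate and large $d$, the answer is $\Theta(d/\varepsilon^4)$. At fixed $\varepsilon$, a general-purpose test of the same independence needs order $d^{12/7}$. For the front-door and instrumental variable criteria, the answer is $\Theta(d^{4/3}/\varepsilon^{4/3}+d/\varepsilon^2)$. These rates are attained in polynomial time with two observations per environment, and no number of further observations per environment improves them.

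## 1 Introduction

When causal mechanisms vary independently between environments, two observations from one environment carry information that a single observation lacks. Karlsson, Creastă and Krijthe [2023] use such "twins" to derive conditional independencies that can falsify three identification strategies. They suggest passing one pair per environment to a conditional independence test, and they do not study the efficiency of this procedure.

We ask how many environments falsification requires. Twinning appears expensive: the back-door constraint conditions on the covariate of both twins, so $d$ covariate levels become $2d^2$ strata. It is also unclear whether large environments can make up for having few of them.

Our main result is that the back-door test needs only linearly many environments in $d$, provided the covariate has no hidden cause. The dependence on the violation size is unusual. The optimal rate is $d/\varepsilon^2$ for small $d$ and $d/\varepsilon^4$ for large $d$. To prove the latter, we view each environment as an edge between two covariate levels. With few environments, the evidence of confounding lies on short cycles of this graph, and a vanishing fraction of decoy environments can mask it. We also show that the linear rate is special to this setting. For mediators, instruments and confounded covariates, the exponent of $d$ is exactly $4/3$.

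## 2 Related Works

Twin constraints were introduced by Guo et al. [2022] for causal discovery and by Karlsson and Krijthe [2023] for detecting confounding. Karlsson et al. [2023] extended them to the strategies studied here. Karlsson and Krijthe [2025] observe that conditional independence tests lose power as the adjustment set grows, and they turn to parametric working models. We are not aware of earlier minimax rates for these problems.

Conditional independence admits no valid test with nontrivial power when the conditioning variable is continuous [Shah and Peters, 2020]. For two binary variables and $m$ strata, order $m^{6/7}$ samples are necessary and sufficient at a fixed total variation distance [Canonne et al., 2018]; see Seyfried et al. [2025] for separation in mutual information. This gives $d^{12/7}$ for the back-door constraint. Applying the tester of Canonne et al. to a stronger constraint gives $d^{4/3}$. Huang et al. [2018] obtain linear rates for paired samples from mixtures with boundedly many components, whereas we allow any distribution over environments.

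Our upper bound adapts ideas from max-norm matrix completion, where $d/\varepsilon^4$ is the cost of *estimation* [Srebro and Shraibman, 2005, Cai and Zhou, 2013], and from cut-norm analyses of sparse graphs [Guédon and Vershynin, 2016]. Testing can be cheaper than estimation, for example when entries are observed repeatedly [Carpentier et al., 2018], so the lower bound needs a separate argument. Masking repeated observations with uninformative ones is a known device [Valiant, 2011, Chan et al., 2014], and the role of short cycles is familiar from block models [Mossel et al., 2015]. We extend the masking to all short cycles at once.

## 3 Problem setting

We observe a treatment $X\in\{0,1\}$, an outcome $Y\in\{0,1\}$ and an auxiliary variable $Z\in[d]=\{1,\dots,d\}$. The hidden variable $U$ has an arbitrary state space.

**Definition 1** (Hierarchical model)**.** *A hierarchical model on a DAG $\mathcal G$ assigns to each vertex $V$ a random parameter $\Theta_V$ and a mechanism $P(V\mid \mathrm{Pa}(V),\Theta_V)$. The parameters are mutually independent. An environment is one draw of the parameters, and its observations are i.i.d. given that draw.*

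Let subscripts 1 and 2 denote two observations from one environment, with the parameters integrated out. The constraints of Karlsson et al. [2023] are

$$X_1\perp\!\!\!\perp Y_2\mid X_2,Z_1,Z_2, \tag{1}$$

$$X_1\perp\!\!\!\perp Z_2\mid X_2\quad\text{and}\quad Z_1\perp\!\!\!\perp Y_2\mid Z_2,X_1,X_2, \tag{2}$$

$$Z_1\perp\!\!\!\perp Y_2\mid Z_2. \tag{3}$$

Each problem below has a null graph, on which its constraint holds, and an alternative graph with extra edges.

| Problem | Null graph | Extra edges | Constraint |
|---|---|---|---|
| Back-door (BD) | $Z\to X\to Y$, $Z\to Y$ | $U\to X,Y$ | (1) |
| Confounded covariate (BD+) | $Z\to X\to Y$, $Z\to Y$ | $U\to Z,X,Y$ | (1) |
| Front-door (FD) | $X\to Z\to Y$, $U\to X,Y$ | $U\to Z$ | (2) |
| Instrument (IV) | $Z\to X\to Y$, $U\to X,Y$ | $U\to Z$ | (3) |

### 3.1 Measuring the cost of falsification

**Definition 2** (Violation)**.** *The violation $\delta$ of a conditional independence is the total variation distance from the law of its variables to the set of laws satisfying it. For (2), take the larger of the two violations.*

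**Definition 3** (Environment complexity)**.** *A test succeeds if it accepts every model on the null graph, and rejects every model on the alternative graph with $\delta\ge\varepsilon$, each with probability at least $2/3$. Let $K^*(d,\varepsilon)$ be the least $K$ such that, for some $N$, a test succeeds using $K$ independent environments with $N$ observations each.*

Thus observations within an environment are free. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\asymp$ means equality up to absolute constant factors.

## 4 The cost of testing causal identification strategies

We begin with the back-door criterion, where the hierarchical structure permits a better test. The other strategies then show where this improvement ends.

### 4.1 Testing the back-door criterion

Write $W=(Z,X)$ and take one pair from each environment $k=1,\dots,K$. For a function $b$ from values of $W$ to $[0,1]$, define the $2d\times 2d$ residual matrix

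$$\widehat D_b(w,w')=\frac1K\sum_{k=1}^K \mathbf 1\{W_1^{(k)}=w,\ W_2^{(k)}=w'\}\big(Y_2^{(k)}-b(w')\big).$$

Let $\hat b(w')$ be the sample mean of $Y_2$ among pairs with $W_2=w'$, or zero if there are none. When $K$ is of order $d$, most cells of this matrix are empty. We pool the cells using the norm

$$\|D\|=\max_{s,t\in[-1,1]^{2d}}s^\top Dt.$$

Let $T$ be any statistic with $\|\widehat D_{\hat b}\|\le T\le2\|\widehat D_{\hat b}\|$. Appendix A computes one in polynomial time.

**Theorem 1.** *In problem BD, let $\eta=\sqrt{(9d+2\log(1/\alpha))/K}$ and reject when $T>4\eta$. This test has level $\alpha$ for every $K$. It has power at least $1-\alpha$ against $\delta\ge\varepsilon$ whenever*

$$K>\frac{400\,\big(9d+2\log(1/\alpha)\big)}{\varepsilon^4}.$$

Pooling works because the population residuals are averages, over environments, of a bounded function of one twin times a bounded function of the other. They therefore cannot vary arbitrarily across strata.

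Most distribution testing problems depend on $\varepsilon$ no worse than $\varepsilon^{-2}$, so the fourth power may look wasteful. It is in fact necessary.

**Theorem 2.** *Let $\varepsilon\le c$.*

*(i) If $d\ge C$, then $K^*_{\rm BD}\ge c\,d/\varepsilon^2$.*

*(ii) For every integer $L\ge2$, if $d\ge\varepsilon^{-CL}$, then $K^*_{\rm BD}\ge c\,d/\varepsilon^{4-4/L}$.*

The power guarantee of Theorem 1 uses the absence of the edge $U\to Z$. That edge changes the exponent of $d$. Define

$$\mathsf R(d,\varepsilon)=\frac{d^{4/3}}{\varepsilon^{4/3}}+\frac d{\varepsilon^2}.$$

**Theorem 3.** *For $d\ge C$ and $\varepsilon\le c$, we have $K^*_{\rm BD+}\asymp \mathsf R(d,\varepsilon)$.*

These theorems are proved in Appendix B. Together they give two sharp regimes.

**Corollary 1.** *For $\varepsilon\le c$,*

$$K^*_{\rm BD}(d,\varepsilon)\asymp\begin{cases}d/\varepsilon^2,& C\le d\le\varepsilon^{-2},\\[2pt] d/\varepsilon^4,& \log d\ge C\log^2(1/\varepsilon).\end{cases}$$

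*Proof.* In the first range, $K^*_{\rm BD}\le K^*_{\rm BD+}$ and $\mathsf R\le2d/\varepsilon^2$, which matches Theorem 2(i). In the second, take $L=\lceil\log_2(1/\varepsilon)\rceil$. Then $\varepsilon^{4/L}\ge1/16$, so Theorem 2(ii) matches Theorem 1. □

### 4.2 Testing the front-door criterion

The second constraint in (2) is a back-door constraint for the pair $(Z,Y)$, so one might expect the linear rate again. Here, however, the many-valued variable is the one suspected of being confounded.

**Theorem 4.** *For $d\ge C$ and $\varepsilon\le c$, we have $K^*_{\rm FD}\asymp \mathsf R(d,\varepsilon)$.*

### 4.3 Testing the instrumental variable criterion

Constraint (3) has only $d$ strata, against $2d^2$ for (1). Nevertheless, at fixed $\varepsilon$ and large $d$, problem IV is harder than BD.

**Theorem 5.** *For $d\ge C$ and $\varepsilon\le c$, we have $K^*_{\rm IV}\asymp \mathsf R(d,\varepsilon)$.*

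The upper bounds in Theorems 3–5 are direct applications of Canonne et al. [2018] with $N=2$. The lower bounds, proved in Appendix B.4, show that neither the hierarchical structure nor larger environments can improve them.

## 5 Discussion

With an exogenous covariate, twinning squares the number of strata, but the number of environments needed stays linear in $d$. If hidden confounding may reach the many-valued variable, the cost rises to $d^{4/3}$. Wherever our bounds match, two observations per environment are optimal up to constants. This gives a precise form to the remark of Karlsson et al. [2023] that environments play the role of samples.

We have not determined $K^*_{\rm BD}$ between the two ranges of Corollary 1, where Theorems 1–3 leave a gap in the power of $\varepsilon$. The rates are also worst-case. Our hard instances have little covariate overlap between environments, and larger environments may help when overlap is assumed. Finally, $\delta$ measures the failure of a constraint, which need not reflect the bias of an effect estimate.

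## A Practical testing of the back-door constraint

1. Take two observations from each environment and form $\widehat D_{\hat b}$.
2. Maximize $\sum_{w,w'}\widehat D_{\hat b}(w,w')\langle \mathbf s_w,\mathbf t_{w'}\rangle$ over unit vectors $\mathbf s_w,\mathbf t_{w'}$. This is a semidefinite program. Call its value $T$.
3. Reject if $T>4\eta$.

Grothendieck's inequality places $T$ between $\|\widehat D_{\hat b}\|$ and $1.79\,\|\widehat D_{\hat b}\|$ [Alon and Naor, 2006], which leaves room for numerical approximation. We have not optimized the threshold.

## B Proofs

### B.1 Proof of Theorem 1

For fixed $b$, let $D_b=\mathbb E\widehat D_b$. The quantity $s^\top(\widehat D_b-D_b)t$ is affine in each of $s$, $t$ and $b$, so its maximum is attained at one of $2^{6d}$ vertices. At each vertex, it is the deviation of an average of $K$ i.i.d. variables in $[-1,1]$. By Hoeffding's inequality,

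$$\sup_b\|\widehat D_b-D_b\|\le\eta \tag{4}$$

except with probability at most $2^{6d}\exp(-K\eta^2/2)\le\alpha$. Assume (4).

*Level.* On the null graph, $\Theta_Y$ is independent of $(W_1,W_2)$. Hence $D_{b^*}=0$ for $b^*(w)=\mathbb E\,P(Y=1\mid w,\Theta_Y)$, and $\|\widehat D_{b^*}\|\le\eta$. Writing $\widehat P$ for the empirical law of $W_2$,

$$\|\widehat D_{\hat b}-\widehat D_{b^*}\|\le\sum_{w'}\widehat P(w')\,|\hat b(w')-b^*(w')|=\sum_{w'}\Big|\sum_w\widehat D_{b^*}(w,w')\Big|\le\|\widehat D_{b^*}\|.$$

Thus $T\le4\eta$.

*Power.* Fix any $b$. Within an environment, let $\kappa(x,y\mid z)$ be the conditional law of $(X,Y)$ given $Z$. Define random functions with values in $[-1,1]$ by

$$f(z,x)=\kappa(x,0\mid z)+\kappa(x,1\mid z),\qquad g(z,x)=\kappa(x,1\mid z)-b(z,x)f(z,x).$$

They depend only on $(\Theta_U,\Theta_X,\Theta_Y)$, so they are independent of $\Theta_Z$. Therefore, for $w=(z,x)$ and $w'=(z',x')$,

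$$D_b(w,w')=p(z,z')F(w,w'),\qquad F(w,w')=\mathbb E[f(w)g(w')],$$

where $p$ is the law of $(Z_1,Z_2)$. Since $\sum_{w,w'}p(z,z')=4$, Cauchy–Schwarz gives

$$\|D_b\|\ge\mathbb E[f^\top D_b\,g]=\sum_{w,w'}p(z,z')F(w,w')^2\ge\frac14\Big(\sum_{w,w'}|D_b(w,w')|\Big)^2.$$

Redrawing $Y_2$ as Bernoulli$(b(W_2))$ produces a law satisfying (1) at total variation distance $\sum|D_b|$. Hence $\|D_b\|\ge\delta^2/4$ for every $b$. By (4), $T\ge\varepsilon^2/4-\eta$, which exceeds $4\eta$ for the stated $K$. □

### B.2 A reduction from signed pairs

Let $n=\lfloor d/3\rfloor$. Take disjoint sets of $n$ *left* vertices $u$ and $n$ *right* vertices $v$. Given a law $P$ on pairs and a matrix $\Gamma\in[-1,1]^{n\times n}$, a *signed pair* is a draw $(u,v)\sim P$ together with a sign $s$ of conditional mean $\Gamma_{uv}$. Put

$$|\Gamma|_P=\sum_{u,v}P(u,v)|\Gamma_{uv}|.$$

Call $\Gamma$ *local* if $\Gamma_{uv}=\mathbb E[\sigma_u\tau_v]$ for some jointly distributed signs $(\sigma_u),(\tau_v)$. Local matrices form a convex set. Every $\Gamma$ supported on a matching is local: use fair signs, correlated only within matched pairs.

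**Lemma 1.** *In each of the four problems, one signed pair can be used to simulate an environment of any size, without knowing $(P,\Gamma)$, so that:*

*(a) if $\Gamma=0$, the data follow a model on the null graph;*

*(b) the data follow a model on the alternative graph, provided in problem BD that $\Gamma$ is local;*

*(c) $\delta\ge|\Gamma|_P/16$.*

*Proof.* Draw a fair sign $\sigma$ and set $\tau=\sigma s$. For BD and BD+, generate each observation by drawing $Z$ uniformly from $\{u,v\}$ and setting

$$X=\mathbf 1\{Z=u,\ \sigma=1\},\qquad Y=\mathbf 1\{Z=v,\ \tau=1\}.$$

For FD and IV, keep $Y$ and report $(Z,X)$, which has $3n$ possible values, as the mediator or instrument. Report the treatment as $0$ in FD, and as the indicator that $Z$ is a right vertex in IV.

(a) If $\Gamma=0$, then $(u,v)$, $\sigma$ and $\tau$ are independent. In BD and BD+, use them as $\Theta_Z,\Theta_X,\Theta_Y$. In FD and IV, give $(u,v,\sigma)$ to the mediator or instrument and $\tau$ to the outcome. In every case the parents of $Y$ reveal whether $Z$ is a right vertex.

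(b) If $U\to Z$ is allowed, take $U=\Theta_U=(u,v,\sigma,\tau)$. In BD, take signs representing $\Gamma$ and multiply them all by one independent fair sign. Let $U=\Theta_U$ be the entire resulting collection, and let $\Theta_Z=(u,v)$. Given $(u,v)$, the pair $(\sigma_u,\tau_v)$ has the law of $(\sigma,\tau)$. Both $X$ and $Y$ can read the sign they need from $(Z,U)$.

(c) In terms of the originally generated variables, let $E=\{Z_1=u,Z_2=v,X_2=0\}$. In FD, also require both reported treatments to be zero. Put $\xi=2X_1-1$ and $\zeta=2Y_2-1$. The simulated law $Q$ satisfies

$$\mathbb E_Q[\xi\mathbf 1_E]=0,\qquad \mathbb E_Q[\xi\zeta\mathbf 1_E]=P(u,v)\Gamma_{uv}/4.$$

Let $Q'$ satisfy the relevant constraint (the second one in FD). Then $\xi$ and $\zeta$ are independent given $E$, so $|\mathbb E_{Q'}[\xi\zeta\mathbf 1_E]|\le|\mathbb E_{Q'}[\xi\mathbf 1_E]|$. It follows that $P(u,v)|\Gamma_{uv}|/4$ is at most twice the $\ell_1$ distance between $Q$ and $Q'$ on $E$. Summing over these disjoint events gives $|\Gamma|_P/4\le4\,\mathrm{TV}(Q,Q')$. □

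*Remark.* These instances are degenerate, but the lower bounds do not rely on that. Take any non-degenerate model on the same graph that is faithful for the observed variables. Give each mechanism an independent second parameter from that model, and let it follow that model with probability $\theta$. Each observed conditional independence is a system of polynomial identities in $\theta$. Those failing at $\theta=1$ therefore fail for all small $\theta>0$, while the law of any finite dataset is continuous at $\theta=0$.

### B.3 Proof of Theorem 2

Set $r=\lfloor(400\varepsilon)^{-2}\rfloor\ge2$. Let $\Delta=r/4$ in part (i) and $\Delta=r^{2-2/L}/4$ in part (ii), and put $\lambda=\Delta/n$. We show $K^*_{\rm BD}>\Delta n/2$, which gives both claims. For an absolute constant $C_0$ as large as needed, we may assume $n\ge C_0$ in part (i) and $n\ge r^{C_0L}$ in part (ii).

Given intensities $\iota(u,v)\ge\lambda$, sample each pair an independent Poisson$(\iota(u,v))$ number of times, attach signs, and shuffle. Conditional on their number, the samples are i.i.d. signed pairs with $P\propto\iota$. It suffices to construct a random $(\iota,\Gamma)$ with two properties:

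- **(A)** With probability at least $0.95$, $\Gamma$ is local and $|\Gamma|_P\ge1/(24\sqrt r)$.
- **(B)** The sample laws under $(\iota,\Gamma)$ and $(\iota,0)$, averaged over the construction, are within total variation distance $0.1$.

Indeed, on the event in (A), Lemma 1 gives $\delta\ge1/(384\sqrt r)>\varepsilon$. For $K\le\Delta n/2$, fewer than $K$ samples occur with probability at most $4/(\Delta n)\le0.05$. Apply a successful test to the first $K$ samples, accepting if there are too few. It would reject with probability at least $2/3-0.1$ under one law and at most $1/3$ under the other, contradicting (B).

**Step 1: The signal.** Let $\Phi,\Psi$ be independent uniform $n\times r$ sign matrices and put $G=\Phi\Psi^\top/r$. Choosing a random column shows that $G$ is local.

We have $\mathbb EG_{uv}^2=1/r$ and $\mathbb EG_{uv}^4\le3/r^2$, so Hölder's inequality gives $\mathbb E|G_{uv}|\ge1/\sqrt{3r}$. The entries of $G$ are pairwise independent. By Chebyshev's inequality,

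$$\Pr\Big(\sum_{u,v}|G_{uv}|<\frac{n^2}{2\sqrt r}\Big)\le\frac{168}{n^2}. \tag{5}$$

Let primes denote independent copies, and put $A=\Phi^\top\Phi'$ and $B=\Psi^\top\Psi'$. These are independent and identically distributed, and $\langle G,G'\rangle=\langle A,B\rangle/r^2$ for the entrywise inner product.

**Lemma 2.** *For every $r\times r$ matrix $M$ with $\|M\|_{\rm op}\le1/2$,*

$$\mathbb E\exp\langle M,A\rangle\le\exp(n\|M\|_F^2). \tag{6}$$

*If $n\ge32r^2$, then also*

$$\mathbb E\Big[\mathbf 1\{\|A\|_{\rm op}\le3n/2\}\exp\frac{\|A\|_F^2}{8n}\Big]\le2^{1+r^2/2}. \tag{7}$$

*Proof.* Let $x,y$ be uniform sign vectors and $g$ a standard Gaussian vector, all independent. Using $\cosh t\le\exp(t^2/2)$ twice,

$$\mathbb E\exp(x^\top My)\le\mathbb E\exp(g^\top My)\le\mathbb E\exp(|M^\top g|^2/2)=\det(I-MM^\top)^{-1/2}\le\exp\|M\|_F^2.$$

As $A$ is a sum of $n$ independent copies of $xy^\top$, this proves (6).

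Consequently,

$$\mathbb E\int_{\|M\|_{\rm op}\le1/2}\exp\big(\langle M,A\rangle-2n\|M\|_F^2\big)\,dM\le(\pi/n)^{r^2/2}.$$

The exponent equals $\|A\|_F^2/(8n)-2n\|M-A/(4n)\|_F^2$. If $\|A\|_{\rm op}\le3n/2$, the domain contains the Frobenius ball of radius $1/8$ around $A/(4n)$. By Markov's inequality, this ball carries a fraction at least $1-16r^2/n\ge1/2$ of the Gaussian integral $(\pi/(2n))^{r^2/2}$. This proves (7). □

**Step 2: Part (i).** Take $\iota\equiv\lambda$ and $\Gamma=G/3$. Property (A) follows from (5). The Poisson generating function gives

$$1+\chi^2=\mathbb E\exp\big(\lambda\langle G,G'\rangle/9\big)=\mathbb E\exp\frac{\langle A,B\rangle}{36rn}.$$

Since $\|A\|_{\rm op}\le rn$, we may apply (6) to $B$. Jensen's inequality over the $r^2$ entries of $A$ then yields

$$1+\chi^2\le\mathbb E\exp\frac{\|A\|_F^2}{1296\,r^2n}\le\mathbb E\exp\frac{A_{11}^2}{1296\,n}\le(1-1/648)^{-1/2},$$

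because $A_{11}$ is a sum of $n$ independent signs. So $\mathrm{TV}\le\frac12\sqrt{\chi^2}<0.1$, proving (B). The remaining steps prove part (ii).

**Step 3: Planting decoys.** View pairs as edges of a bipartite multigraph. A *short cycle* is a tuple of $j$ edges, $2\le j\le L$, that form a cycle in some order. Two copies of one edge count as a cycle of length two. There are at most $j!\,n^j$ such tuples of length $j$.

Independently of $G$, plant each short cycle of length $j$ an independent Poisson number of times, with mean $\exp(j)\,r^2\lambda^j/j!$. Let $\iota(u,v)$ be $\lambda$ plus the number of planted entries equal to $(u,v)$. Set $\Gamma=0$ on planted edges and $\Gamma=G/3$ elsewhere.

The expected total number of planted entries is

$$\mu\le r^2\sum_{j=2}^Lj(3\Delta)^j\le L^2r^{2L+2}\le r^{5L}.$$

By symmetry, the number of planted cycles through a given vertex is Poisson with mean $\mu/(2n)$. Thus, except with probability $\mu^2/(4n)+\mu/\sqrt n$, the planted cycles are vertex-disjoint and have at most $\sqrt n$ entries in total.

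In that case the planted edges split into two matchings. If $G_1,G_2$ are the restrictions of $G$ to them, then $\Gamma=(G-G_1-G_2)/3$ is an average of three local matrices. The total intensity is at most $2\Delta n$, so $P(u,v)\ge1/(2n^2)$. Outside the event in (5),

$$|\Gamma|_P\ge\frac1{6n^2}\Big(\frac{n^2}{2\sqrt r}-\sqrt n\Big)\ge\frac1{24\sqrt r}.$$

This proves (A).

**Step 4: Decoys cannot be recognized.** Split the sample into *background* samples, of intensity $\lambda$ per edge, and Poisson$(1)$ samples from each planted entry. We make two simplifications.

First, under the alternative, give every background sample a sign of mean $G_{uv}/3$, even on planted edges. This changes the law by at most $\lambda\mu\le0.01$ in total variation.

Second, call a planted cycle a *decoy* if each of its entries yields exactly one sample. By Poisson thinning, each tuple of length $j$ occurs as a decoy with intensity $r^2\lambda^j/j!$. The samples from all other planted cycles are independent of the background, the decoys and $G$. They have the same law under both hypotheses, so we may discard them.

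Let $e=(e_1,\dots,e_m)$ be the remaining edges in random order. Let $\mathcal D$ be the collection of index sets of the decoys, and $I$ the set of background indices. For any collection $\mathcal D$ of disjoint index sets forming short cycles in $e$,

$$\Pr(e,\mathcal D)\ \propto\ \frac{\lambda^m}{m!}\,r^{2|\mathcal D|}. \tag{8}$$

To verify this, treat background samples as blocks of size one. Put $\omega_1=1$ and $\omega_j=r^2$ for $j\ge2$. A specified list of $m_j$ ordered blocks of size $j$ has probability proportional to $(\omega_j\lambda^j/j!)^{m_j}/m_j!$. Each shuffle has probability $1/m!$. Exactly $\prod_jm_j!\,(j!)^{m_j}$ choices of lists and shuffle produce $(e,\mathcal D)$, and multiplying gives (8).

For $H\subseteq[m]$, let $\pi_H=\Pr(H\subseteq I\mid e)$. Let $\nu(H)$ be the largest number of disjoint subsets of $H$ that form short cycles. Then

$$\pi_H\le(1+r^2)^{-\nu(H)}\le r^{-2\nu(H)}. \tag{9}$$

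Indeed, fix $\nu(H)$ such cycles. Any subset of them can be added to a collection $\mathcal D$ that avoids $H$, and all the collections so obtained are distinct. By (8), their total weight is $(1+r^2)^{\nu(H)}$ times that of the collections avoiding $H$.

**Step 5: Expanding the likelihood ratio.** Let $\mathcal A=\{\|\Phi\|_{\rm op}^2\le3n/2\}$. This event holds if every off-diagonal entry of $\Phi^\top\Phi$ has absolute value at most $n/(2r)$. By Hoeffding's inequality,

$$q:=\Pr(\mathcal A^c)\le2r^2\exp\big(-n/(8r^2)\big).$$

For fixed $e$, define

$$a_H=\mathbb E\prod_{i\in H}\frac{G_{e_i}}3,\qquad \tilde a_H=\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i\in H}\frac{G_{e_i}}3\Big].$$

The edges have the same law under both hypotheses, and $G$ is independent of $(e,I)$. The likelihood ratio at signs $s$ is therefore $\mathbb E[\prod_{i\in I}(1+s_iG_{e_i}/3)\mid e]$.

The contribution of $\mathcal A^c$ to this ratio is nonnegative and has null mean $q$. The contribution of $\mathcal A$ is $\sum_H\pi_H\tilde a_H\prod_{i\in H}s_i$, with constant term $1-q$. Under the null, distinct sign products are orthonormal. Hence

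$$\mathrm{TV}\le q+\tfrac12\sqrt S,\qquad S=\mathbb E\sum_{H\ne\emptyset}\pi_H^2\tilde a_H^2=\mathbb E\sum_{\emptyset\ne H\subseteq I}\pi_H\tilde a_H^2. \tag{10}$$

We split the last sum at size $J=r^2+10\le n$.

**Step 6: Small sets.** Let $|H|=j\le J$. Expanding $G$ shows that $(3r)^ja_H$ counts the colourings of $H$ with $r$ colours in which every colour has even degree at every vertex. In particular, $a_H=0$ for odd $j$.

Given such a colouring, pair up edges of equal colour at each vertex. These pairings decompose $H$ into monochromatic closed trails. The number of possible systems of pairings is

$$\rho(H)=\prod_x(\deg_H x-1)!!$$

if all degrees are even, where $(-1)!!=1$, and $\rho(H)=0$ otherwise.

A closed trail of length at most $L$ contains a short cycle, so any system has at most $\nu(H)+j/L$ trails. Therefore $a_H\le(3r)^{-j}\rho(H)\,r^{\nu(H)+j/L}$. After squaring, (9) cancels the contribution of the short cycles:

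$$\pi_Ha_H^2\le\Big(\frac{r^{2/L}}{9r^2}\Big)^j\rho(H)^2. \tag{11}$$

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$. If $H$ has edges $(u_i,v_i)$, then $\rho(H)=\mathbb E[\prod_ig_{u_i}]\,\mathbb E[\prod_ig_{v_i}]$. The factorial moments of the Poisson distribution give

$$\mathbb E\sum_{H\subseteq I,\,|H|=j}\rho(H)^2=\frac{\lambda^j}{j!}\bigg(\sum_{u_1,\dots,u_j}\Big(\mathbb E\prod_ig_{u_i}\Big)^2\bigg)^2=\frac{\lambda^j}{j!}\big(\mathbb E\langle g,g'\rangle^j\big)^2.$$

For even $j\le n$,

$$\mathbb E\langle g,g'\rangle^j=(j-1)!!\;n(n+2)\cdots(n+j-2)\le\sqrt{j!}\,(2n)^{j/2}.$$

The expected sum of (11) over sets of size $j$ is thus at most $\big(2\Delta r^{2/L}/(9r^2)\big)^j=18^{-j}$.

Finally, $\tilde a_H^2\le2a_H^2+2q^2$. So small sets contribute at most

$$2\sum_{j=2,4,\dots}18^{-j}+2q^2\sum_{j=1}^J\frac{(\Delta n)^j}{j!}\le\frac2{323}+4q^2(\Delta n)^J\le0.007$$

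to $S$. The last inequality uses the bound on $q$ and $n\ge r^{C_0L}$.

**Step 7: Large sets.** Since $\pi_H\le1$, sets of size greater than $J$ contribute at most $2^{-J}$ times

$$\mathbb E\sum_{H\subseteq I}2^{|H|}\tilde a_H^2=\mathbb E\Big[\mathbf 1_{\mathcal A\cap\mathcal A'}\prod_{i\in I}\big(1+\tfrac29G_{e_i}G'_{e_i}\big)\Big]=\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal A'}\exp\langle\gamma A/n,B\rangle\big],$$

where $\gamma=2\Delta/(9r^2)\le1/18$. On $\mathcal A\cap\mathcal A'$ we have $\|A\|_{\rm op}\le3n/2$, so $\|\gamma A/n\|_{\rm op}\le1/12$. Apply (6) to $B$, and then apply (7) using $\gamma^2\le1/8$. The expectation is at most $2^{1+r^2/2}$, so large sets contribute at most $2^{-11}$.

Hence $S\le0.01$. By (10) and the first simplification in Step 4, the total variation distance is at most $0.01+q+0.05\le0.1$. This proves (B). □

### B.4 Proofs of Theorems 3, 4 and 5

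*Upper bounds.* Theorem 1.3 of Canonne et al. [2018] gives a polynomial-time test of conditional independence against total variation distance $\varepsilon$. For alphabets of sizes $\ell_1\ge\ell_2$ and $m$ strata, its sample size is at most a constant times

$$\frac{m^{7/8}(\ell_1\ell_2)^{1/4}}{\varepsilon}+\frac{m^{3/4}(\ell_1\ell_2)^{1/2}}{\varepsilon}+\frac{m^{2/3}\ell_1^{2/3}\ell_2^{1/3}}{\varepsilon^{4/3}}+\frac{(m\ell_1\ell_2)^{1/2}}{\varepsilon^2}.$$

For $m\le4d$, $\ell_1\le2d$ and $\ell_2=2$, this is $O(\mathsf R(d,\varepsilon))$.

For IV, apply it to (3). For FD, apply it to both parts of (2), with a constant number of repetitions to reduce each error to $1/6$. For BD+, apply it to $W_1\perp\!\!\!\perp Y_2\mid W_2$. This constraint holds on the null graph and implies (1), so its violation is at least that of (1).

*Lower bounds.* Chan et al. [2014] show that distinguishing $p_+=p_-$ from $\|p_+-p_-\|_1\ge\epsilon$, for unknown laws on $m$ points, requires $\Omega(m^{2/3}/\epsilon^{4/3}+m^{1/2}/\epsilon^2)$ samples.

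Take $m=n^2$ and $\epsilon=33\varepsilon$. Draw a fair sign $s$ and then draw $(u,v)\sim p_s$. This is a signed pair with $P=(p_++p_-)/2$ and $|\Gamma|_P=\|p_+-p_-\|_1/2$.

By Lemma 1, equality of the laws yields a null model, and separation yields an alternative model with $\delta>\varepsilon$. Locality is not required in these three problems. Each simulated environment consumes one sample, whatever its size. Therefore

$$K^*=\Omega\big(n^{4/3}/\varepsilon^{4/3}+n/\varepsilon^2\big)=\Omega(\mathsf R(d,\varepsilon)).\qquad\square$$
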